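# The Least Possible Cost of a Zeroth-Order Frank–Wolfe Step: A Tight Query Bound over All Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zeroth-order Frank–Wolfe method does not need the gradient itself, only a feasible point that nearly minimizes the linearized objective. We determine how many function values this can save. For every convex body in $\mathbb R^d$, minimizing an average of $n$ unknown linear functions, each varying by at most one over the body, to accuracy $\varepsilon$ requires

$$\widetilde\Omega\Big(\min\big\{nd,\ n^{3/4}\sqrt{d/\varepsilon},\ \sqrt d/\varepsilon^2\big\}\Big)$$

exact function values. The bound holds for all adaptive randomized algorithms, with no relation assumed between $n$, $d$ and $\varepsilon$. The nuclear-norm ball attains it in every regime, and is therefore the easiest constraint set of its dimension up to logarithmic factors. On that ball we obtain a zeroth-order Frank–Wolfe method for smooth convex and non-convex finite sums whose total query complexity grows as $\sqrt d$. No constraint set allows a smaller power of $d$.

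## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is a known convex body and the smooth functions $f_i$ can be accessed only through their values. Frank–Wolfe methods solve (1) by repeatedly minimizing $\langle\nabla f(x_t),s\rangle$ over $s\in\mathcal X$.

Ye et al. (2025) argue that, in high dimension, such a method should avoid computing $d$ partial derivatives. Their double variance reduction spreads the estimation of the gradient over many cheap iterations. The total cost, however, is still at least linear in $d$.

The geometry of $\mathcal X$ offers another source of savings, since a good point $s$ may be much easier to find than the gradient. This raises a basic question: *how few function values can one Frank–Wolfe step need, on the most favorable constraint set?* We show that the answer, up to logarithmic factors, is

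$$\Psi(n,d,\varepsilon)=\min\Big\{nd,\ n^{3/4}\sqrt{d/\varepsilon},\ \sqrt d/\varepsilon^2\Big\}.\tag{2}$$

The middle term is the smallest when $1/(d\sqrt n)\le\varepsilon\le1/\sqrt n$.

The factors $\varepsilon^{-1/2}$ and $n^{3/4}$ are familiar from the Lanczos method and from accelerated stochastic eigenvector computation. Known lower bounds for eigenvector problems rely on random matrices or polynomial approximation, and an arbitrary convex body has neither structure. We derive both exponents from convexity and Gaussian measure.

### 1.1 Related Work

**Table 1.** Total numbers of function values. Smoothness constants, diameters and gradient or variance bounds are treated as constants. The assumptions differ between rows.

| Result | Constraint set | Convex | Non-convex |
|---|---|---|---|
| Balasubramanian and Ghadimi (2018) | any | $O(d/\varepsilon^3)$ | $O(d/\varepsilon^4)$ |
| Huang et al. (2020) | any | – | $O(dn+d\sqrt n/\varepsilon^2)$ |
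| Ye et al. (2025) | any | $\widetilde O(dn+d\sqrt n/\varepsilon)$ | $O(d^{3/2}\sqrt n/\varepsilon^2)$ if $L\le\widehat Ln^{-1/4}$ |
| Corollary 2 | nuclear-norm ball | $\widetilde O(\Psi/\varepsilon)$ | $\widetilde O(\Psi/\varepsilon^2)$ |
| Corollary 1 | every convex body | $\widetilde\Omega(\Psi)$ | $\widetilde\Omega(\Psi)$ |

Kerger (2026), Zhang et al. (2026) and Dorn et al. (2026) prove lower bounds for exact function values using nonlinear objectives on particular domains. The preprint arXiv:2612.49284 treats every convex body, but uses noisy feedback and nonlinear objectives. These results do not determine the cost of linear minimization on a general body.

For eigenvector problems, Simchowitz et al. (2018) and Braverman et al. (2020) prove lower bounds on matrix–vector products. A value of a linear function is a general linear measurement, which is a more flexible query. In that model, Kacham and Woodruff (2023) bound the number of adaptive rounds. Specialized to matrices, our theorem bounds the total number of measurements, with the optimal powers of $d$, $n$ and $\varepsilon$.

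Andoni et al. (2015) and Błasiok et al. (2017) study sketches for general norms and symmetric norms, respectively. They estimate a norm, whereas we must find a point that nearly attains it.

Several of our ingredients have precedents. The coarse bound in Proposition 1 combines a standard planted-signal argument (see Arias-Castro et al. 2013) with a product inequality in the spirit of Figiel et al. (1977). Adding Gaussian noise while freezing directions, as in our main proof, resembles the walk of Lovett and Meka (2015). The upper bound combines Frank–Wolfe steps based on approximate eigenvectors (Hazan 2008, Jaggi 2013), shift-and-invert iteration (Garber et al. 2016), and the solver of Allen-Zhu (2018).

### 1.2 Contributions

- **A lower bound for every constraint set.** Theorem 1, the main result, shows that linear minimization costs $\widetilde\Omega(\Psi)$ function values on every convex body.
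- **Tightness in all parameters.** Theorem 2 shows that one body in each dimension attains this bound for all $n$ and $\varepsilon$.
- **The best possible dimension dependence for problem (1).** With bounded gradients, the least achievable power of $d$ is $1/2$, for both convex and non-convex objectives. Without a gradient bound, $\widetilde\Omega(nd)$ values are needed on every set.

## 2 Preliminary

### 2.1 Notation and Assumption

We write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes absolute constants, and $\widetilde O,\widetilde\Omega$ hide logarithmic factors. A convex body is a compact convex set with nonempty interior. Gradients are measured by their variation over $\mathcal X$:

$$\|c\|=\max_{x,x'\in\mathcal X}\langle c,x-x'\rangle .$$

This is a norm. The Frank–Wolfe gap is $\operatorname{gap}(x)=\max_{s\in\mathcal X}\langle\nabla f(x),x-s\rangle$.

**Assumption 1.** The body $\mathcal X$ has diameter at most $R$, the function $f$ is $L$-smooth, and each $f_i$ is $\widehat L$-smooth.

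**Assumption 2.** $\|\nabla f_i(x)\|\le G$ for all $i$ and all $x\in\mathcal X$.

### 2.2 Zeroth-Order Linear Minimization

Let $f_i(x)=\langle c_i,x\rangle$ with $\|c_i\|\le1$. A query specifies an index $i$ and any $x\in\mathbb R^d$, and returns $f_i(x)$ exactly.

Let $Q(\mathcal X,n,\varepsilon)$ be the least number of queries with which a randomized algorithm finds an $\varepsilon$-optimal point of $\mathcal X$ with probability at least $3/4$ on every such input. Queries may be adaptive, and computation is unrestricted. On inputs that violate the norm bound, we stop the algorithm at its query budget and let it return some point of $\mathcal X$.

Repeating each of $n'$ components $\lfloor n/n'\rfloor$ times and padding with zeros gives

$$Q(\mathcal X,n,\varepsilon)\ge Q(\mathcal X,n',2\varepsilon)\qquad(n'\le n).\tag{3}$$

### 2.3 Flats and Gaussian Measures

For an input $c=(c_1,\dots,c_n)\in\mathcal H=(\mathbb R^d)^n$, put

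$$Sc=\frac1{\sqrt n}\sum_i c_i,\qquad F(c)=\|Sc\|,\qquad N(c)=\max_i\|c_i\|.$$

Note that $SS^\top=I$.

A *flat* is a product $H\subseteq\mathcal H$ of $n$ affine subspaces of $\mathbb R^d$. Let $\Pi_H$ be the orthogonal projection onto its direction space, and let $a_H$ be its point nearest to the origin. We write $g_H$ for a vector with law $\mathcal N(0,\Pi_H)$, and $\gamma_H^s$ for the measure $\mathcal N(a_H,s\Pi_H)$.

Suppose that $c$ has a density on $H$ and is queried adaptively, using independent random coins. The inputs consistent with the answers form a flat $H'\subseteq H$. Given the coins and answers, the law of $c$ is the normalized restriction of its density to $H'$. This follows by conditioning on one answer at a time.

## 3 Zeroth-Order Frank–Wolfe Steps of Least Cost

### 3.1 Algorithm Development

Let $d=m^2$, and let $\mathcal X$ be the ball of $m\times m$ matrices of nuclear norm at most $R/2$. Linear minimization over $\mathcal X$ is a leading singular vector problem. A product of $\nabla f_i(x)$ with a vector consists of only $m=\sqrt d$ directional derivatives. We can therefore let an eigenvector solver choose the query directions and never form a gradient estimate.

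**Algorithm 1.** Given $x_0\in\mathcal X$, $\varepsilon$ and $T$, set $\alpha=\min\{1,\varepsilon/(2LR^2)\}$. For $t=0,\dots,T-1$:

1. Use finite differences to provide products with the matrices
$$A_i=-\begin{pmatrix}0&\nabla f_i(x_t)\\ \nabla f_i(x_t)^\top&0\end{pmatrix}.$$
2. Use the solver of Section 4.3 to find a unit vector $(a,b)$ that nearly maximizes the quadratic form of $\frac1n\sum_iA_i$.
3. Set $s_t=R\,ab^\top$ and $x_{t+1}=x_t+\alpha(s_t-x_t)$.

### 3.2 Complexity Analysis

#### 3.2.1 Lower Bound for Every Constraint Set

**Theorem 1.** *There are absolute constants $C,\varepsilon_0>0$ such that, for all $d,n\ge1$, every convex body $\mathcal X\subset\mathbb R^d$ and all $0<\varepsilon\le\varepsilon_0$,*

$$Q(\mathcal X,n,\varepsilon)\ge\frac{\Psi}{C\log^5(2\Psi)},\qquad\Psi=\Psi(n,d,\varepsilon).$$

**Corollary 1.** *Fix any convex body, and let $\varepsilon\le\varepsilon_0G$. Suppose an algorithm returns, with probability $3/4$, a point of suboptimality or Frank–Wolfe gap at most $\varepsilon$ for every convex objective satisfying Assumptions 1 and 2. Then it needs $\widetilde\Omega(\Psi(n,d,\varepsilon/G))$ function values. If $G\ge\varepsilon d\sqrt n$, it needs $\widetilde\Omega(nd)$ values.*

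**Proof.** Linear functions are convex and satisfy every smoothness bound. Their gap equals their suboptimality. Rescale by $G$ and apply Theorem 1. ∎

Ye et al. (2025) impose no gradient bound. The additive term $nd$ in their convex guarantee is therefore necessary, up to logarithms, on every constraint set.

#### 3.2.2 Upper Bounds for Linear, Convex and Non-Convex Objectives

**Theorem 2.** *For every $d$ there is a convex body $\mathcal X_d\subset\mathbb R^d$ such that $Q(\mathcal X_d,n,\varepsilon)\le C\Psi\log^C(2\Psi)$ for all $n\ge1$ and $0<\varepsilon\le\varepsilon_0$. When $d$ is a square, $\mathcal X_d$ is the nuclear-norm ball. The failure probability can be reduced to $\beta$ at a further cost factor polylogarithmic in $1/\beta$.*

Thus $\min_{\mathcal X}Q(\mathcal X,n,\varepsilon)=\widetilde\Theta(\Psi(n,d,\varepsilon))$.

**Corollary 2.** *Let $\mathcal X$ be the nuclear-norm ball, let Assumptions 1 and 2 hold, and let $\varepsilon\le G$. Put $W=(1+LR^2/\varepsilon)\,\Psi(n,d,\varepsilon/G)$. With probability at least $3/4$, Algorithm 1 achieves*

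1. *$f(x_T)-\min_{\mathcal X}f\le\varepsilon$ with $\widetilde O(W)$ function values, if $f$ is convex;*
2. *$\frac1T\sum_{t<T}\operatorname{gap}(x_t)\le\varepsilon$ with $\widetilde O(WG/\varepsilon)$ function values, in general.*

**Proof.** We first simulate linear queries to the gradients. Orthonormalize the queries made to each component. Answer a new unit direction $v$ with

$$\frac{f_i(x_t+\mu v)-f_i(x_t)}{\mu}+\varsigma\xi,\qquad\xi\sim\mathcal N(0,1)\text{ drawn afresh}.$$

If the quotient were the exact derivative, the answers would have the law of exact measurements of $\nabla f_i(x_t)+\varsigma g_i$, with independent standard Gaussian vectors $g_i$. The quotient has error at most $\widehat L\mu/2$. By Pinsker's inequality, the two laws differ over $q$ queries by at most $\sqrt q\,\widehat L\mu/(4\varsigma)$ in total variation.

Choose $\varsigma$, and then $\mu$, inverse-polynomially small. Theorem 2 then solves each linear subproblem to error $\varepsilon/4$, with failure probability $1/(4T)$, using $\widetilde O(\Psi(n,d,\varepsilon/G))$ values. If all subproblems succeed, smoothness gives

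$$f(x_{t+1})\le f(x_t)-\alpha\big(\operatorname{gap}(x_t)-\varepsilon/2\big).$$

Assumption 2 gives $f(x_0)-\min_{\mathcal X}f\le G$. Summing proves the second claim with $T=\lceil2G/(\alpha\varepsilon)\rceil$. For convex $f$, the gap dominates the suboptimality, so $T=\lceil\alpha^{-1}\log(2G/\varepsilon)\rceil$ suffices. ∎

## 4 Main Proof

### 4.1 Proof of Theorem 1

We use two propositions, each valid for every convex body. The first is proved in Appendix B. The second is the core of the paper.

**Proposition 1.** *There is an absolute constant $c_0>0$ such that $Q(\mathcal X,n,\varepsilon)\ge n\sqrt d/C$ whenever $\varepsilon^2n\log(2n)\le c_0$.*

**Proposition 2.** *There is an absolute constant $\ell_0$ with the following property. If $\ell\ge\max\{\ell_0,\log(nd)\}$ and*

$$\max\{2\ell^3\varepsilon\sqrt n,\ 2/d\}\le\eta\le\ell^{-5},$$

*then $Q(\mathcal X,n,\varepsilon)\ge n\sqrt{d/\eta}\,/(C\ell^{3/2})$.*

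**Proof of Theorem 1.** Let $\bar n=\min\{n,\varepsilon^{-2}\}$, so that $\Psi\ge\bar n\sqrt d$. Apply (3) and Proposition 1 with the largest admissible $n'\le n$. For small enough $\varepsilon_0$, this gives

$$Q\ge\frac{\bar n\sqrt d}{C\log(2\bar n)}.\tag{4}$$

If $n\ge\varepsilon^{-2}$, then $\Psi=\bar n\sqrt d$ and we are done.

Otherwise, take $\ell=\max\{\ell_0,\log(nd)\}\le C\log(2\Psi)$ and $\eta=\max\{2\ell^3\varepsilon\sqrt n,2/d\}$. Then $\Psi\le2\ell^{3/2}n\sqrt{d/\eta}$. If $\eta\le\ell^{-5}$, Proposition 2 gives $Q\ge\Psi/(C\ell^3)$. If $\eta>\ell^{-5}$, then $\Psi\le2\ell^4n\sqrt d$, and (4) gives the claim. ∎

### 4.2 Proof of Proposition 2

The plan is to maintain a large set of inputs on which Gaussian noise barely increases $F$. We use the algorithm to double the variance of that noise, at the price of freezing some directions.

Running the algorithm $r$ times makes an undetected increase of $F$ exponentially unlikely. After that, any increase caused by doubling the variance reveals a direction in which the noise has size about $\sqrt r$. Finding $r$ orthogonal such directions has probability $e^{-\Omega(r^2)}$ under a reference measure. Our set has relative measure about $e^{-\eta d}$, so this cannot happen when $r\gg\sqrt{\eta d}$. A cheap algorithm would therefore let us keep doubling until the noise is impossibly large.

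Throughout, $o(1)$ refers to $\ell\to\infty$, uniformly in the other parameters. We choose $\ell_0$ large enough for all the resulting inequalities.

**Normalization.** Restrict the inputs to the subspace of Lemma A.1, and call its dimension $d$ from now on. Then $\eta d\ge1$. Queries and outputs still act as linear functionals on this subspace. After scaling its Euclidean norm, a standard Gaussian vector $g$ in it satisfies

$$|z|\le\frac{\sqrt d}{\ell}\|z\|\quad\text{for all }z,\qquad 1\le M:=\mathbb E\|g\|\le C\ell^2.\tag{5}$$

Put $B=\ell^3$. The norm $\|\cdot\|$ is $\sqrt{\pi/2}\,M$-Lipschitz. Jensen's inequality and Gaussian concentration therefore give, for every flat $H$,

$$\mathbb EF(g_H)\le M,\qquad\mathbb EN(g_H)\le CM\sqrt{\log(2n)}=o(B).\tag{6}$$

**The search routine.** Given $c$, run the algorithm independently on $-c/B$ and $c/B$. Let $y$ be the first output minus the second, and query every $\langle y,c_i\rangle$. This uses at most $q=2Q+n$ queries.

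We always have $\langle y,z\rangle\le\|z\|$ for all $z$. Since $\eta\ge2\varepsilon B\sqrt n$, we also have

$$N(c)\le B\quad\Longrightarrow\quad\Pr\{\langle y,Sc\rangle\ge F(c)-\eta\}\ge\tfrac9{16}>\tfrac12.\tag{7}$$

**Stable flats.** Let $\kappa=\lceil\log_2(16M^2/\eta)\rceil=O(\ell)$. For $0\le k\le\kappa$, define

$$\sigma_k^2=2^{k-\kappa}\eta,\qquad t_k=1+1000(k+1)\eta,\qquad b_k=(\tfrac14+3\sigma_k)B,$$

$$\Lambda_k=(t_\kappa-1)d+2(k+1)+4\sigma_k^2d\ell .$$

Let $K=\{c:F(c)\le t_\kappa\}$ and $\theta=\gamma^1_{\mathcal H}\{F\le1\}$.

Dilating a subset of $\mathbb R^d$ by $\lambda\ge1$ multiplies its standard Gaussian measure by at most $\lambda^d$. Hence $\gamma^1_{\mathcal H}(K)\le t_\kappa^d\theta$. Together with Markov's inequality, the same fact gives $\theta\ge\frac12(2M)^{-d}$. Our parameter choices now imply

$$t_\kappa=1+o(1),\quad\sigma_kM=o(1),\quad b_k\le\tfrac B2,\quad\Lambda_k\le C\ell\eta d,\quad\tfrac13e^{-\Lambda_k}\theta\ge e^{-2d\ell}.\tag{8}$$

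For a flat $H$, let

$$U_k(H)=\Big\{u\in H:\ N(u)\le b_k,\ \ \Pr\{F(u+\sigma_kg_H)\le t_k\}\ge\tfrac34\Big\}.$$

This set is convex by Lemma A.2(a). Each of its points satisfies $F(u)\le t_k$, because the events for $g_H$ and $-g_H$ intersect and $F$ is convex. We call $H$ *$k$-stable* if

$$\gamma_H^{1-\sigma_k^2}\big(U_k(H)\big)\ge e^{-\Lambda_k}\big(\gamma_H^1(K)+\theta\big).\tag{9}$$

**Two probability measures.** Fix a $k$-stable flat $H$, and write $\sigma=\sigma_k$ and $U=U_k(H)$. Under the reference measure $\mathbb P_0$, draw $u\sim\gamma_H^{1-\sigma^2}$ and $g\sim\mathcal N(0,\Pi_H)$ independently. Set

$$c=u+\sigma g,\qquad g^*=g-\sigma\Pi_Hc.$$

A covariance calculation shows that, under $\mathbb P_0$, the vectors $c\sim\gamma_H^1$ and $g^*\sim\mathcal N(0,(1-\sigma^2)\Pi_H)$ are independent.

Let $\mathbb P$ be $\mathbb P_0$ conditioned on $u\in U$. Under $\mathbb P$, the vector $g$ keeps its law and remains independent of $u$. Random coins are independent of $(u,g)$ under both measures.

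By (9), if an event $\mathcal E$ satisfies $\mathbb P_0(\mathcal E\mid c)\le\beta$ for all $c\in K\cap H$, then

$$\mathbb P(\mathcal E,\ c\in K)\le e^{\Lambda_k}\beta.\tag{10}$$

**Lemma 1.** *The flat $\mathcal H$ is $0$-stable.*

**Proof.** Since $\sigma_0M\le\eta/4$, Markov's inequality shows that $U_0(\mathcal H)$ contains $V=\{F\le1,\ N\le B/4\}$.

For a standard Gaussian $g\in\mathcal H$, the vector $g-S^\top Sg$ is independent of $Sg$ and has $\mathbb EN(g-S^\top Sg)=o(B)$. Also $N(S^\top Sg)\le F(g)$. Thus $\gamma^1_{\mathcal H}(V)\ge\theta/2$.

Reducing the variance only increases this measure, since $V$ is convex and contains $0$. Finally, $\gamma^1_{\mathcal H}(K)+\theta\le2e^{(t_\kappa-1)d}\theta$. This proves (9). ∎

**Lemma 2.** *No flat of codimension at most $nd/2$ is $\kappa$-stable.*

**Proof.** Suppose $H$ is such a flat. Here $\sigma^2=\eta$, and

$$\langle Sg^*,Sc\rangle=\sigma|Sg|^2+\langle Sg,Su\rangle-\sigma\langle S(c-a_H),Sc\rangle.$$

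We bound the three terms under $\mathbb P$.

The variable $|Sg|^2$ has mean $\operatorname{tr}(S\Pi_HS^\top)=d-\operatorname{codim}(H)/n\ge d/2$ and variance at most $2d$. Since $d\ge\ell^5$, it is at least $d/3$ with probability $1-o(1)$.

By (5), $|Su|\le2\sqrt d/\ell$ on $U$. Since $\sigma\sqrt d\ge1$, the second term is $o(\sigma d)$ with probability $1-o(1)$.

Let $\bar u=\mathbb E_{\mathbb P}u\in U$. Lemma A.3, (8) and (9) give $|\bar u-a_H|\le2\sqrt{d\ell}$. If $c\in K$, then $|Sc|\le2\sqrt d/\ell$, and hence $|S(c-a_H)|\le3\sqrt{d\ell}$. The third term then has magnitude at most $6\sigma d/\sqrt\ell$.

We have $\mathbb P(c\in K)\ge3/4$. So with $\mathbb P$-probability at least $1/2$, both $c\in K$ and $\langle Sg^*,Sc\rangle\ge\sigma d/4$.

Under $\mathbb P_0$, given any $c\in K$, this inner product is a centered Gaussian of variance at most $4d/\ell^2$. Thus (10) gives

$$\tfrac12\le\exp\big(C\ell\eta d-\ell^2\eta d/128\big).$$

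This is false for large $\ell$, because $\eta d\ge1$. ∎

**Lemma 3 (doubling).** *Let $r=\lceil C_1\sqrt{\ell\eta d}\,\rceil$ for a sufficiently large absolute constant $C_1$. If $H$ is $k$-stable and $k<\kappa$, then $H$ contains a $(k+1)$-stable flat of codimension at most $3rq$ in $H$.*

**Proof.** Put $\rho=\sqrt r/8$. Note that $r\ge\sqrt\ell\to\infty$.

*Step 1: a sequence of measurements.* First run the search routine $r$ times on $c$, with independent coins. Then perform rounds $j=0,\dots,r-1$, described below.

Let $\mathcal F_j$ record all coins and answers before round $j$. Let $H_j\subseteq H$ be the consistent flat, and put

$$\Pi_j=\Pi_{H_j},\qquad u_j=c-\sigma\Pi_jg,\qquad\bar c_j=\mathbb E_{\mathbb P}[c\mid\mathcal F_j].$$

The point $u_j$ is the projection of $u$ onto $H_j$. Given $(u,\mathcal F_j)$, the vector $\Pi_jg$ has law $\mathcal N(0,\Pi_j)$.

The $\mathbb P$-density of $c$ on $H$ is proportional to $e^{-|c|^2/2}\,\mathbb P_0(u\in U\mid c)$. The second factor is positive, and it is log-concave by Lemma A.2(a). Hence $\bar c_j$ is a function of $H_j$ alone, and Lemma A.2(b) gives

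$$\operatorname{Cov}_{\mathbb P}(c\mid\mathcal F_j)\preceq\Pi_j.\tag{11}$$

Round $j$ consists of three operations.

1. Draw a fresh $g_j'\sim\mathcal N(0,\Pi_j)$ and run the search routine on $c+\sigma g_j'$, obtaining $y_j$. Since $g_j'$ is known, this requires only queries to $c$.
2. Let $v_j$ be the maximizer of least Euclidean norm of $\langle y_j,Sv\rangle$ over
$$\mathcal B_j=\{v\in\operatorname{range}\Pi_j:\ |v|\le\rho,\ N(v)\le B\}.$$
3. Let $\nu_j$ be the unit vector along $\Pi_j\bar c_j$, or zero if that vector vanishes. Query all $n$ blocks of
$$e_j=\big(v_j-\langle v_j,\nu_j\rangle\nu_j\big)/\rho.$$

The vectors $e_j$ are mutually orthogonal and have length at most one. They are functions of $c$ and the coins, and we use the same functions under $\mathbb P_0$. The total number of queries is at most $rq+r(q+n)\le3rq$.

We claim that, for some $j<r$,

$$\mathbb P\{u_j\in U_{k+1}(H_j)\}\ge\tfrac13.\tag{12}$$

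Steps 2–4 prove this claim.

*Step 2: short perturbations of $u_j$ are safe.* Define

$$p_j=\mathbb P\{F(c)>t_k+\eta,\ N(c)\le B\mid u,\mathcal F_j\},\qquad\mathcal A_j=\{p_j\le2^{-r/2},\ N(u_j)\le b_{k+1}\}.$$

Let $\mathcal D$ be the event that each of the first $r$ runs reports $\langle y,Sc\rangle\le t_k$. It is $\mathcal F_0$-measurable and contains $\{F(c)\le t_k\}$, so $\mathbb P(\mathcal D)\ge3/4$. By (7), $\mathbb E[\mathbf 1_{\mathcal D}\,p_j]\le2^{-r}$.

Moreover, (6) gives $\mathbb EN(u_j-u)=o(\sigma B)$, whereas $b_{k+1}-b_k\ge\sigma B$. Two applications of Markov's inequality yield

$$\mathbb P(\mathcal A_j)\ge\tfrac34-o(1)\ge\tfrac23.$$

On $\mathcal A_j$ we have

$$F(u_j+2\sigma v)\le t_k+\eta\qquad\text{for every }v\in\mathcal B_j.\tag{13}$$

To see this, suppose some $v$ violates (13), and consider $u_j+2\sigma v+\sigma g_{H_j}$. By symmetry and convexity, it has $F>t_k+\eta$ with probability at least $1/2$. By (6) and (8), it has $N\le B$ with probability at least $3/4$. Both hold with probability at least $1/4$.

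The likelihood ratio of this Gaussian with respect to $\mathcal N(u_j,\sigma^2\Pi_j)$ has second moment $e^{4|v|^2}\le e^{r/16}$. Cauchy–Schwarz gives $p_j\ge\frac1{16}e^{-r/16}>2^{-r/2}$, which contradicts $\mathcal A_j$.

*Step 3: if (12) fails, round $j$ finds a large component of $g^*$.* Suppose (12) fails for $j$. Then, with probability at least $1/3$, the event $\mathcal A_j$ holds and $u_j\notin U_{k+1}(H_j)$.

Given $(u,\mathcal F_j)$, the input $c+\sigma g_j'$ has law $\mathcal N(u_j,\sigma_{k+1}^2\Pi_j)$. On the event just described, it therefore has $F>t_{k+1}$ with conditional probability greater than $1/4$. It has $N\le B$ except with probability $o(1)$. By (7),

$$\mathbb P\big\{\mathcal A_j,\ \langle y_j,S(c+\sigma g_j')\rangle>t_{k+1}-\eta\big\}\ge\tfrac1{24}-o(1).$$

Condition further on $\Pi_jg+g_j'$ and on the coins of this run. This fixes $y_j$, while $\Pi_jg-g_j'$ remains a centered Gaussian. Since

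$$u_j+2\sigma\Pi_jg=(c+\sigma g_j')+\sigma(\Pi_jg-g_j'),$$

symmetry gives

$$\mathbb P\big\{\mathcal A_j,\ \langle y_j,S(u_j+2\sigma\Pi_jg)\rangle>t_{k+1}-\eta\big\}\ge\tfrac1{48}-o(1).\tag{14}$$

Now define

$$w_j=\Pi_jg-\sigma(c-\bar c_j)=\Pi_jg^*+\sigma\Pi_j\bar c_j.\tag{15}$$

We remove four exceptional events from (14).

- The event $F(c-\bar c_j)>499$ has probability at most $3/499$, because $\mathbb EF(c-\bar c_j)\le2\mathbb EF(c)\le3$.
- The event $N(w_j)>B$ has probability $o(1)$, because $\mathbb EN(w_j)\le o(B)+2\sigma B$.
- The event $|\langle\nu_j,w_j\rangle|>\rho/2$ has probability $o(1)$, because (11) gives $\mathbb E\langle\nu_j,w_j\rangle^2\le4$.
- The event $\mathcal A_j\cap\{c\notin K\}$ has probability at most $2^{-r/2}+\mathbb P\{N(c)>B\}=o(1)$.

What remains has probability at least $1/100$. On this remaining event, $\sigma^2\le\eta$ and (13) give

$$\langle y_j,S(u_j+2\sigma w_j)\rangle>t_{k+1}-999\eta=t_k+\eta\ge\langle y_j,S(u_j+2\sigma v_j)\rangle.$$

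Thus every point of the segment from $v_j$ to $w_j$, other than $v_j$, has a larger objective value than $v_j$. These points lie outside $\mathcal B_j$. They belong to $\operatorname{range}\Pi_j$ and have $N\le B$, so their Euclidean norms exceed $\rho$.

It follows that $|v_j|=\rho$ and $\langle v_j,w_j-v_j\rangle\ge0$, that is, $\langle v_j,w_j\rangle\ge\rho^2$. Since $e_j\perp\Pi_j\bar c_j$, equation (15) gives

$$\langle e_j,g^*\rangle=\langle e_j,w_j\rangle\ge\rho-|\langle\nu_j,w_j\rangle|\ge\rho/2.$$

We have shown that

$$\mathbb P\{c\in K,\ \langle e_j,g^*\rangle^2\ge r/256\}\ge\tfrac1{100}.\tag{16}$$

*Step 4: this cannot happen in every round.* Suppose (16) holds for all $j<r$. Then, with probability at least $1/200$, at least $r/200$ of these events occur. In that case $c\in K$ and

$$Z:=\sum_{j<r}\langle e_j,g^*\rangle^2\ge r^2/51200.$$

Under $\mathbb P_0$, conditioning on $c$ and the coins fixes the orthogonal vectors $e_j$ and leaves the law of $g^*$ unchanged. Hence $\mathbb E_{\mathbb P_0}[e^{Z/4}\mid c]\le2^{r/2}$. By (10),

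$$\tfrac1{200}\le e^{\Lambda_k}\,2^{r/2}\,e^{-r^2/204800}.$$

Since $\Lambda_k\le C\ell\eta d$, this is false for large $C_1$. So (12) holds for some $j$.

*Step 5: choosing the new flat.* Fix such a $j$. Under $\mathbb P_0$, given $\mathcal F_j$, the vector $c$ has law $\gamma^1_{H_j}$ and is independent of $g^*$. The identity

$$u_j=a_{H_j}+(1-\sigma^2)\Pi_jc-\sigma\Pi_jg^*$$

shows that $u_j$ has conditional law $\gamma_{H_j}^{1-\sigma^2}$. By (12) and (9),

$$\mathbb E_{\mathbb P_0}\Big[\gamma_{H_j}^{1-\sigma^2}\big(U_{k+1}(H_j)\big)\Big]\ge\tfrac13\gamma_H^{1-\sigma^2}(U)\ge\tfrac13e^{-\Lambda_k}\,\mathbb E_{\mathbb P_0}\big[\gamma^1_{H_j}(K)+\theta\big].$$

Some realization $H'$ of $H_j$ therefore satisfies

$$p:=\gamma_{H'}^{1-\sigma^2}\big(U_{k+1}(H')\big)\ge\tfrac13e^{-\Lambda_k}\big(\gamma^1_{H'}(K)+\theta\big)\ge e^{-2d\ell}.$$

Since $(1-\sigma^2)/(1-2\sigma^2)\le1+2\sigma^2$, Lemma A.3 gives

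$$\gamma_{H'}^{1-2\sigma^2}\big(U_{k+1}(H')\big)\ge p^{1+2\sigma^2}\ge p\,e^{-4\sigma^2d\ell}.$$

As $\Lambda_{k+1}-\Lambda_k=2+4\sigma^2d\ell$, the flat $H'$ is $(k+1)$-stable. ∎

**Proof of Proposition 2.** Lemmas 1 and 3 produce a $\kappa$-stable flat of codimension at most $3\kappa rq$. Lemma 2 forces $3\kappa rq>nd/2$. Hence

$$2Q+n=q\ge\frac{n\sqrt{d/\eta}}{C\ell^{3/2}}.$$

Since $\sqrt{d/\eta}\ge\ell^5$, the right side exceeds $2n$. The term $n$ can therefore be absorbed into the constant. ∎

### 4.3 Proof of Theorem 2

Let $m=\lceil\sqrt d\rceil$. Take $\mathcal X_d$ to be the projection of the unit nuclear-norm ball of $m\times m$ matrices onto $d$ entries. Padding the inputs with zeros reduces the problem to the ball itself.

If $\Psi=nd$, read all coordinates. Otherwise $\log(1/\varepsilon)=O(\log(2\Psi))$, and we proceed as follows.

Form the matrices $A_i$ of Algorithm 1 from the inputs $c_i$. Their operator norms are at most one, and a product with $A_i$ costs $2m$ queries. For a unit vector $(a,b)$, the matrix $2ab^\top$ is feasible. Its suboptimality equals the distance of the Rayleigh quotient of $(a,b)$ from the top eigenvalue of $\frac1n\sum_iA_i$.

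If $n>\varepsilon^{-2}$, replace the components by $n'=O(\varepsilon^{-2}\log(2m/\beta))$ uniform samples. By the matrix Hoeffding inequality (Tropp 2012), this changes the average by at most $\varepsilon/4$ in operator norm, with probability at least $1-\beta/2$. Otherwise keep all $n'=n$ components. Let $A$ be the resulting average and $\lambda$ its top eigenvalue.

We work in stages, maintaining numbers $s,\Delta$ with $\Delta\le s-\lambda\le4\Delta$. Initially $s=2$ and $\Delta=1$.

The matrix $J=\Delta(sI-A)^{-1}$ has top eigenvalue in $[1/4,1]$. Eigenvalues of $A$ below $\lambda-\Delta/4$ correspond to eigenvalues of $J$ that are at most $16/17$ of the top one. Let $z$ be a uniformly random unit vector, and let $\tau=\lceil C\log(2m/(\varepsilon\beta))\rceil$. Except with probability $\varepsilon\beta/100$, the vector $J^\tau z$ has norm at least $e^{-C\tau}$ and Rayleigh quotient at least $\lambda-\Delta/3$.

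Multiplying by $J$ amounts to minimizing a $\Delta$-strongly convex average of $n'$ quadratics, each $3$-smooth. By Lemma A.4, we can do this to error $e^{-C'\tau}$ with $\widetilde O(n'+n'^{3/4}\Delta^{-1/2})$ products and negligible failure probability. The errors at most add, since $J$ is a contraction.

For large $C'$, the computed vector therefore has Rayleigh quotient $\hat\lambda\in[\lambda-\Delta/2,\lambda]$. If $\Delta\le\varepsilon$, return it. Otherwise replace $(s,\Delta)$ by $(\hat\lambda+\Delta,\Delta/2)$, which preserves the invariant.

Including the sampling error, the output is $\varepsilon$-optimal. The number of queries is

$$\widetilde O\big(m(n'+n'^{3/4}\varepsilon^{-1/2})\big)=\widetilde O(\Psi).\qquad∎$$

## 5 Conclusion

The geometry of the constraint set can reduce the cost of a zeroth-order Frank–Wolfe step from $nd$ to $\Psi(n,d,\varepsilon)$, and no further, up to logarithmic factors. For smooth finite sums with bounded gradients, this makes $\sqrt d$ the best possible dimension dependence.

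Two gaps remain. We have not optimized the logarithms. For nonlinear objectives, Corollary 2 also multiplies the optimal step cost by the number of iterations, and we have not shown that this additional dependence on $\varepsilon$ is necessary.

## Appendix A: Some Useful Lemmas

**Lemma A.1.** *Every normed space of dimension $d_0$ has a subspace of dimension $d=\lceil d_0/2\rceil$, with a Euclidean norm, on which $|z|\le\sqrt d\,\|z\|$ and $\mathbb E\|g\|\le C\log(2d)$.*

**Proof.** Write $\|\cdot\|_*$ for the dual norm. We use two classical results (see Artstein-Avidan et al. 2015, Chapters 6 and 7).

- The $MM^*$ estimate of Figiel, Tomczak-Jaegermann, Lewis and Pisier provides a Euclidean structure with $\mathbb E\|g\|\cdot\mathbb E\|g\|_*\le Cd_0\log(2d_0)$.
- Milman's low-$M^*$ estimate provides a subspace of dimension $d$ on which $|z|\le Cd_0^{-1/2}\,\mathbb E\|g\|_*\,\|z\|$.

Scale the Euclidean norm so that the coefficient in the second estimate equals $\sqrt d$. The first estimate is unchanged and now gives $\mathbb E\|g\|\le C\log(2d)$. By Jensen's inequality, restricting $g$ to the subspace does not increase this expectation. ∎

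**Lemma A.2.** *(a) (Prékopa 1973.) If $V$ is convex and $g$ is Gaussian, then $u\mapsto\Pr\{u+g\in V\}$ is log-concave.*

*(b) (Brascamp and Lieb 1976.) A probability density on an affine subspace that equals $e^{-|x|^2/2}$ times a log-concave function has covariance at most the identity.*

**Lemma A.3.** *Let $V\subseteq H$ be convex with $\gamma_H^s(V)=e^{-D}>0$, and let $\bar v$ be the mean of $\gamma_H^s$ conditioned on $V$. Then $|\bar v-a_H|^2\le2sD$. Moreover, $\gamma_H^{s'}(V)\ge\gamma_H^s(V)^{s/s'}$ for $0<s'\le s$.*

**Proof.** Translate and scale so that $a_H=0$ and $s=1$, and write $\gamma=\gamma_H^1$. Jensen's inequality gives

$$e^{|\bar v|^2}\le e^D\int e^{\langle\bar v,x\rangle}\,d\gamma(x)=e^{D+|\bar v|^2/2},$$

which proves the first claim.

For the second, let $\lambda=(s')^{-1/2}$ and $h=(\lambda-1)\bar v$. Convexity gives $\lambda V\supseteq V+h$. Another application of Jensen's inequality yields

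$$\gamma_H^{s'}(V)=\gamma(\lambda V)\ge e^{-D-\langle h,\bar v\rangle-|h|^2/2}=e^{-D-(\lambda^2-1)|\bar v|^2/2}\ge e^{-\lambda^2D}.\qquad∎$$

**Lemma A.4 (Allen-Zhu 2018, Theorem 1).** *Let $\phi$ be a $\Delta$-strongly convex average of $n$ functions, each $L$-smooth and possibly non-convex. Katyusha X reduces the expected suboptimality to a fraction $\delta\le1/2$ of its initial value using $O\big((n+n^{3/4}\sqrt{L/\Delta})\log(1/\delta)\big)$ component gradients in expectation.*

Markov's inequality turns the accuracy guarantee into a high-probability statement. The method's epoch lengths are geometrically distributed, so capping them gives a worst-case query bound at the cost of one more logarithm.

## Appendix B: Proof of Proposition 1

By John's theorem, we can choose coordinates with two properties. First, $\mathcal X-\mathcal X$ lies in the Euclidean unit ball. Second, there is a symmetric random unit vector $v\in\mathcal X-\mathcal X$ with $\mathbb Evv^\top=I/d$.

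Let $g$ be standard Gaussian in $\mathcal H$ and independent of $v$. Put $z=Sg$ and $M=\mathbb E\|z\|\ge\sqrt{2/\pi}$. We compare the two inputs

$$c=g\qquad\text{and}\qquad c=g+300M\,S^\top v.$$

Take $B=CM\sqrt{\log(2n)}$. By Gaussian concentration, each input has $N(c)\le B$ with probability at least $0.99$.

Run the algorithm on $\mp c/B$ and subtract the outputs. With $2Q$ queries, this gives $y\in\mathcal X-\mathcal X$. For either input, with probability at least $9/16-0.01$,

$$\langle y,Sc\rangle\ge F(c)-2\varepsilon B\sqrt n\ge F(c)-10^{-4}M/2.\tag{17}$$

The last inequality holds if $c_0$ is small enough. We may assume that the queries to each component are orthonormal. Denote their directions by $h_1,h_2,\dots\in\mathbb R^d$.

*First bound.* We have $\Pr\{\|z\|<10^{-4}M\}\le0.01$. For $M\le50$, this follows from $\|z\|\ge|\langle v,z\rangle|$. For $M>50$, it follows from Chebyshev's inequality and the Gaussian Poincaré bound $\operatorname{Var}\|z\|\le1$.

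On the first input, let $\hat z$ be the conditional mean of $z$ given the coins and answers. It is a sum of martingale increments $n^{-1/2}\xi_jh_j$, with standard Gaussian $\xi_j$. Hence $\mathbb E|\hat z|^2\le2Q/n$.

The residual $z-\hat z$ is conditionally symmetric and $|y|\le1$, so $\Pr\{\langle y,z\rangle>|\hat z|\}\le1/2$. Together with (17), this gives $\Pr\{|\hat z|\ge10^{-4}M/2\}\ge0.04$. Therefore

$$Q\ge nM^2/C.$$

*Second bound.* On the second input, suppose that (17) holds and $\|z\|\le100M$. Since $\|v\|=1$,

$$300M\langle y,v\rangle\ge300M-2\|z\|-10^{-4}M/2>0.$$

Thus $\langle y,v\rangle>0$ with probability at least $9/16-0.02$. On the first input, this probability is at most $1/2$.

The relative entropy of the first joint law of $v$, the coins and the answers, with respect to the second, is

$$\frac{(300M)^2}{2n}\,\mathbb E\sum_j\langle h_j,v\rangle^2\le\frac{(300M)^2Q}{nd}.$$

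Here we used that the queries on the first input are independent of $v$. Pinsker's inequality gives

$$Q\ge nd/(CM^2).$$

Multiplying the two bounds proves $Q\ge n\sqrt d/C$. ∎
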